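# A Short Proof of the Run-time Bound for Full Numerical Rank Basis Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper takes a second look at ROW-SPAN, the divide-and-conquer algorithm of Zhao and Penn (2025) for selecting a full numerical rank sub-block of an empirical Hankel matrix. Its run-time bounds were obtained through a level-by-level analysis of an auxiliary tree. We derive both bounds from one fact: no row takes part in more than $\lceil\log_2\gamma\rceil$ row reductions, where $\gamma$ is the size threshold of the algorithm. A small refinement also improves the deterministic bound from $O(nm\gamma\log\gamma)$ to $O(nm\gamma)$.

## 1 Introduction

Spectral methods learn Hidden Markov Models and weighted automata by factorizing a Hankel matrix of string statistics (Hsu et al., 2012). For a large corpus this matrix is too big to factorize, so one first selects a smaller set of rows and columns, ideally without losing rank.

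There are several ways to make the selection. Keeping every observed prefix and suffix (Bailly et al., 2009) preserves the rank but saves nothing. Cutting sample strings at random (Balle et al., 2012) is likely to preserve it only after sufficiently many cuts. Quattoni et al. (2017) use a maximum bipartite matching, which gives a compact sub-block but guarantees only its structural rank.

Zhao and Penn (2025) guarantee full numerical rank with their algorithm ROW-SPAN, and their main theorem bounds its run-time. Their proof, the only one we know of, arranges the calls that perform linear algebra into an auxiliary tree and attaches three quantities to each node. It establishes three inequalities for each level, applies a convexity estimate, and sums over the levels. It also relies on rank-sensitive costs for the linear algebra.

In this paper, we prove the same theorem by following a single row. The algorithm keeps a counter that stays below $\gamma$ and at least doubles whenever the row takes part in a reduction. Charging each reduction to its rows then gives both bounds, with no auxiliary tree, level inequalities, convexity or rank-sensitive costs. The counter is Zhao and Penn's, and they use its doubling to bound the height of their tree and the ranks at each level. The charging scheme is borrowed from the classical analysis of weighted set union (Aho et al., 1974). To keep the paper self-contained, we also restate the algorithm and prove its correctness. The proof of the theorem is in subsection 4.3.1.

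## 2 Preliminaries

### 2.1 Notation

Let $W$ be a non-empty multi-set of $w$ strings over a finite alphabet $\Sigma$. Suppose that $V$ of them are distinct and that all have length at most $T$, where $T\ge1$. We write $\mathcal P$ and $\mathcal S$ for their sets of prefixes and suffixes, both including the empty string $\epsilon$, and put $n=|\mathcal P|$ and $m=|\mathcal S|$. The matrix multiplication exponent is $\omega\ge2$, and $\tilde O$ suppresses factors polylogarithmic in $n$, $m$ and $\gamma$.

### 2.2 Hankel Matrices and Prefix Trees

The *empirical Hankel matrix* $\mathbf H\in\mathbb R^{\mathcal P\times\mathcal S}$ has as its $(p,s)$ entry the relative frequency of $p\cdot s$ in $W$. Its sub-block on rows $P$ and columns $S$ is $\mathbf H^{(P,S)}$. We identify each prefix with its row.

Let $N(p)$ be the set of columns in which row $p$ is non-zero. Put $d(p)=|N(p)|\ge 1$ and $N(P)=\bigcup_{p\in P}N(p)$. A string can be cut in at most $T+1\le 2T$ ways, so the number $z=\sum_p d(p)$ of non-zero entries satisfies

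$$\max(n,m)\le z\le\min(2TV,\;nm).\tag{1}$$

The *prefix tree* has node set $\mathcal P$ and root $\epsilon$. The children of $q$ are the prefixes $q\cdot\sigma\in\mathcal P$ with $\sigma\in\Sigma$. Every leaf $u$ has $N(u)=\{\epsilon\}$, so the rows of the leaves are non-zero multiples of one another (compare Zhao and Penn, 2025, Proposition 2).

As in the original analysis, the prefixes and suffixes are tabulated in advance and arithmetic has unit cost. Concretely, the suffixes are numbered and each node of the prefix tree lists the non-zero entries of its row.¹

> ¹ Building this input from the distinct strings and their counts also fits within all our bounds. Insert the strings into one trie and their reversals into another, keeping the children of each node in a balanced search tree. Each string costs $\tilde O(T)$. It also costs $O(n+m)$, since the numbers of children along a path sum to at most the size of the trie. As $V\le\min(n,m)$, the total is both $\tilde O(TV)$ and $O(nm)$.

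### 2.3 Computing a Row Basis

The subroutine ROW-BASIS receives $k\ge1$ non-zero rows and returns a subset that is a basis of their span. Suppose the rows have length at most $m$, rank $r$, and $e$ non-zero entries in total. We use the same two implementations as Zhao and Penn.

* **Deterministic.** Gaussian elimination or pivoted QR takes $O(kmr)$ operations, and hence $O(k^2m)$.
* **Randomized.** Given $t\le k$ and the list of non-zero entries, with zero columns omitted, the algorithm of Cheung et al. (2013; Theorem 2.7 of the arXiv version) finds $\min(t,r)$ independent rows in $\tilde O(e+t^\omega)$ operations, with error probability $O(k^{-1/3}\log k)$. We try $t=1,2,4,\dots$, capped at $k$, until fewer than $t$ rows come back or $t=k$. This always takes $\tilde O(e+k^\omega)$ operations, and it takes $\tilde O(e+r^\omega)$ if no error occurs.

If an error produces an empty answer, we return any one input row instead. Thus the output is always a non-empty subset of the input.

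## 3 A Property of Hankel Matrices

Rows and columns can be selected separately because of the following standard fact, which is also Proposition 1 of Zhao and Penn (2025). It is needed only for correctness.

**Proposition 1.** *If the rows $P$ span the row space of $\mathbf H$ and the columns $Q$ span its column space, then $\operatorname{rank}\mathbf H^{(P,Q)}=\operatorname{rank}\mathbf H$.*

*Proof.* Write $\mathbf H=\mathbf A\mathbf H^{(P,\mathcal S)}$. Then $\mathbf H^{(\mathcal P,Q)}=\mathbf A\mathbf H^{(P,Q)}$, so

$$\operatorname{rank}\mathbf H=\operatorname{rank}\mathbf H^{(\mathcal P,Q)}\le\operatorname{rank}\mathbf H^{(P,Q)}\le\operatorname{rank}\mathbf H.\qquad\square$$

## 4 The Divide-And-Conquer Algorithm and Its Analysis

### 4.1 Description of the Algorithm

Fix integers $\alpha\ge1$ and $\gamma\ge2$. Algorithm 1 is Zhao and Penn's ROW-SPAN with its original line numbers and with their subroutine ROW-REDUCE written out in line 8. They recurse on the sample $\{x: q\cdot x\in W\}$ and prepend a symbol to each prefix on return. We name that call by the node $q$ and use full prefixes throughout. The initial call is on $q=\epsilon$.

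**Algorithm 1** ROW-SPAN$(q)$

```
 1: P ← ∅, S ← ∅, U ← ∅, L ← 0
 2: for each child c of q do
 3:     (P_c, S_c, u_c, L_c) ← ROW-SPAN(c)
 4:     P ← P ∪ (P_c \ {u_c})
 5:     S ← S ∪ S_c, U ← U ∪ {u_c}
 6:     L ← max(L, L_c)
 7: if 2L ≤ |P| < γ then
 8:     if |P| ≥ α then P ← ROW-BASIS(H^(P,S)), S ← N(P)
 9:     L ← max(|P|, 2L)
10: if U = ∅ then
11:     u ← q
12: else
13:     pick any u ∈ U
14:     P ← P ∪ {u}, S ← S ∪ {ε}
15: P ← P ∪ {q}, S ← S ∪ N(q)
16: return (P, S, u, L)
```

Three properties follow by induction directly from the assignments, even if ROW-BASIS errs.

1. In the call on $q$, the set $P$ lies in the subtree rooted at $q$.
2. The returned $u$ is a leaf and belongs to the returned $P$.
3. At line 8 and on return, $S\supseteq N(P)$. Hence $\mathbf H^{(P,S)}$ consists of the rows $P$ with only zero columns omitted.

### 4.2 Correctness

**Claim 1.** *If ROW-BASIS makes no error, the set $P$ returned by the call on $q$ spans every row in the subtree rooted at $q$.*

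*Proof.* A leaf $q$ returns $\{q\}$. Otherwise, by induction, the sets $P_c$ together span all rows strictly below $q$. Line 4 drops the leaves $u_c$, but line 14 restores one of them, and the others are multiples of it. Line 8 preserves the span, and line 15 adds row $q$. □

The initial call therefore returns a spanning set of rows. Reversing the sample transposes $\mathbf H$, so a second run gives a spanning set of columns. By Proposition 1, the two sets define a sub-block of full numerical rank.

### 4.3 Run-time Complexity

#### 4.3.1 The Main Bound

**Theorem 1** (Zhao and Penn, 2025). *ROW-SPAN takes $\tilde O(TV+n\gamma^{\omega-1})$ time with the randomized ROW-BASIS, and $O(nm\gamma\log\gamma)$ time with the deterministic one. Under Heaps' Law, $V=\Theta(w^\beta)$, the first bound is $\tilde O(Tw^\beta+n\gamma^{\omega-1})$.*

Call an execution of the two assignments in line 8 a *reduction*, and say that the rows passed to ROW-BASIS *take part* in it. We first account for the work outside reductions.

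Keep $P$, $S$ and $U$ as doubly linked lists with their lengths, and return $u$ as a pointer into $P$. Each union is then a constant-time concatenation. The unions forming $P$ and $U$ are disjoint. Repetitions in $S$ can be removed once at the end, at no more than the cost of creating them. There are $n$ calls and $n-1$ loop iterations in all, and line 15 costs $O(d(q))$. This work therefore totals $O(z)$, which is within both bounds by (1).

Now consider a reduction on $k$ rows with $e\le km$ non-zero entries. By property 3, the sparse matrix and the new $S$ can be read from the rows in $O(e)$ time, using one reusable array of length $m$ to renumber the columns. Line 7 ensures $k<\gamma$, so the reduction costs $\tilde O(e+k\gamma^{\omega-1})$ or $O(km\gamma)$, according to the implementation. We pay for it by charging each row $p$ that takes part

$$\tilde O\big(d(p)+\gamma^{\omega-1}\big)\qquad\text{or}\qquad O(m\gamma).\tag{2}$$

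**Lemma 1.** *Each row takes part in at most $\lceil\log_2\gamma\rceil$ reductions.*

*Proof.* We always have $L<\gamma$, because $L$ starts at $0$, line 6 only copies earlier values, and line 7 puts both arguments of the maximum in line 9 below $\gamma$.

By property 1, the reductions involving row $p$ occur on the path from $p$ to the root. Going up this path, $L$ never decreases (lines 6 and 9). After each reduction, line 9 makes $L$ positive and at least doubles it. Thus $t\ge1$ such reductions force $2^{t-1}\le L<\gamma$. □

Summing (2) over the $n$ rows and multiplying by $\lceil\log_2\gamma\rceil$ gives $\tilde O(z+n\gamma^{\omega-1})$ or $O(nm\gamma\log\gamma)$. Since $z\le2TV$, Theorem 1 is proved. □

#### 4.3.2 A Sharper Bound

The proof above never used the rank of any matrix. Taking ranks into account recovers the finer estimates in Lemma 1 of Zhao and Penn (2025) and removes the logarithm from the deterministic one.

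**Corollary 1.** *Let $\Lambda<\gamma$ be the value of $L$ returned at the root. If ROW-BASIS makes no error, the reductions cost $\tilde O(TV+n\Lambda^{\omega-1})$ in total with the randomized implementation, and $O(nm\Lambda)$ with the deterministic one. In particular, deterministic ROW-SPAN takes $O(nm\gamma)$ time.*

*Proof.* A reduction of rank $r\le k$ costs $\tilde O(e+r^\omega)$ or $O(kmr)$, so we may replace $\gamma$ by $r$ in (2). The following execution of line 9 sets $L$ to a value between $r$ and $\Lambda$. The randomized bound thus follows from Lemma 1.

For a fixed row, these values of $L$ at least double from one reduction to the next, so they sum to at most $2\Lambda$. The row's deterministic charges therefore total $O(m\Lambda)$. Summing over the rows gives $O(nm\Lambda)$, and the work outside reductions is $O(z)=O(nm)$. □

## 5 Conclusions

Both run-time bounds for ROW-SPAN follow from counting the reductions in which one row takes part. The same accounting shows that the deterministic algorithm, without modification, runs in $O(nm\gamma)$ time.
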